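\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\fup}{f_{\rm up}}
\newcommand{\algobox}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf #1}#2}}\end{center}}

\title{{\sf HBSWITCH}: An Accelerated Objective-Function-Free Algorithm\\
for Noisy and Rank-Deficient Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
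\maketitle

\begin{abstract}
A first-order algorithm is described for nonconvex optimization with nonlinear
equality constraints. It switches between normal and tangential steps, uses no
value of the objective function, and needs neither Lipschitz constants nor the
problem's order of smoothness $p\in[1,3]$. Given gradient samples of variance
at most $\sigma^2$, it finds an $\epsilon$-approximate critical point with
$\calO(\epsilon^{-(3p+1)/(2p)})$ constraint evaluations and
$\calO(\epsilon^{-(3p+1)/(2p)}+\sigma^2\epsilon^{-(3p+1)/p})$ samples, in
expectation. The bounds are free of logarithms and of the dimension. They allow
rank-deficient Jacobians, globally unbounded gradients and a gradient bias of
order $\epsilon$. With exact gradients the algorithm is deterministic. It then
retains the $\calO(k^{-1/2})$ rate of Gratton and Toint's \al{ADSWITCH} under
weaker assumptions, and improves it to $\calO(k^{-4/7})$ for Lipschitz Hessians
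and to $\calO(k^{-3/5})$ for Lipschitz third derivatives. For $p=1,2,3$, both
terms of the sample bound match lower bounds.
\end{abstract}

\section{Introduction}

Objective-function-free optimization (OFFO) methods work with derivatives only,
which makes them natural candidates when gradients are noisy. For nonlinear
equality constraints, Gratton and Toint \cite{GT25} introduced such a method,
\al{ADSWITCH}, in which a single test chooses between a normal step (towards
feasibility) and a tangential AdaGrad step. Their main result
\cite[Theorem~3.10]{GT25} states that the sum of the norms of the projected
gradient and of the constraints, averaged over $k$ iterations, is
$\calO(k^{-1/2})$. It assumes exact and globally bounded gradients, Lipschitz
first derivatives, and a bounded Jacobian of uniformly full rank on the whole
space. Stochastic gradients, rank-deficient Jacobians and unbounded gradients
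are left open. We show here that a switching method with a different tangential
step handles these three cases together, and converges faster whenever the
problem is smoother.

Several related constrained methods have been analyzed. The switching approach
is extended to inequalities in \cite{BGMT26}, with the same rate, and to
stochastic objectives in \cite{GT26}. An $\calO(\epsilon^{-2})$ bound for
reaching accuracy $\epsilon$ under a local regularity condition is proved in
\cite{ZLLX26}. For gradients of bounded variance, stochastic SQP methods need
about $\epsilon^{-4}$ samples \cite{COR24}, and rank deficiency is considered in
\cite{OT26}. The closest accelerated results are those of Criscitiello and
Boumal \cite{CB23} and of Jiang et al.\ \cite{LUR26}. The first obtain
$\epsilon^{-7/4}$, up to logarithms, on manifolds whose exponential map is
available. The second obtain $\calO(\epsilon^{-7/4})$ for inequality constraints
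with linearly independent active gradients. Both use exact gradients and known
problem constants. Acceleration under constraints cannot be taken for granted:
it is impossible for deterministic methods on general convex sets \cite{HMT26}.

More is known without constraints. Carmon et al.\ \cite{CDHS17} obtained, up to a
logarithm, the bounds $\epsilon^{-7/4}$ for Lipschitz Hessians and
$\epsilon^{-5/3}$ for Lipschitz third derivatives. The first logarithm was
removed in \cite{LL23}, and the heavy-ball method of \cite{MT25} adapts to the
H\"older exponent of the Hessian. A parameter-free
$\calO(\epsilon^{-5/3}\log(1/\epsilon))$ method is given in \cite{XJC26}. These
last two methods evaluate the objective. With noise of variance $\sigma^2$, the
bound $\calO(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ is known for Lipschitz
Hessians \cite{PJM25}. For Lipschitz $p$-th derivatives, He \cite{He24} obtains
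$\epsilon^{-(3p+1)/p}$ up to logarithms, without the accelerated noise-free
term.

Against this background, the contributions of the paper are the following.
\begin{enumerate}
\item We define an OFFO switching algorithm, \al{HBSWITCH}, whose only inputs
are a starting point, the accuracy $\epsilon$ and a bound $\sigma^2$ on the
variance of the gradient samples.
\item We bound its cost for every order of smoothness $p\in[1,3]$
(Theorem~\ref{th:main}). The Jacobian may be rank deficient, the gradient need
only be bounded near a level set, and the samples may have a bias of order
$\epsilon$. For integer $p$ the orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Lipschitz derivative & constraint evaluations & gradient samples & exact-gradient rate\\
\hline
first ($p=1$) & $\epsilon^{-2}$ & $\epsilon^{-2}+\sigma^2\epsilon^{-4}$ & $k^{-1/2}$\\
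second ($p=2$) & $\epsilon^{-7/4}$ & $\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2}$ & $k^{-4/7}$\\
third ($p=3$) & $\epsilon^{-5/3}$ & $\epsilon^{-5/3}+\sigma^2\epsilon^{-10/3}$ & $k^{-3/5}$\\
\hline
\end{tabular}
\end{center}
We have not found the sample bound of the last row in the literature, even for
unconstrained problems with known constants.
\item We deduce from known lower bounds that the sample exponents in this table
are optimal, and show that \al{ADSWITCH} itself does not benefit from additional
smoothness.
\end{enumerate}

Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:comp}
analyzes its complexity. Section~\ref{sec:sharp} discusses the sharpness of the
bounds, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, or the induced norm of a
linear or multilinear map, and $B(x,r)$ is the open ball of centre $x$ and
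radius $r$. The variance of a random vector $X$ is $\EE\|X-\EE X\|^2$. The letter
$C$ denotes positive absolute constants, which may change from line to line.

\section{An accelerated switching algorithm}\label{sec:algo}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\RR^n}f(x)\quad\mbox{subject to}\quad c(x)=0,
\end{equation}
where $f:\RR^n\to\RR$ has gradient $g$ and $c:\RR^n\to\RR^m$ has Jacobian $J$.
A \emph{constraint evaluation} returns $c(x)$ and $J(x)$. A \emph{sample} at $x$
is a random approximation of $g(x)$ of variance at most $\sigma^2$, where
$\sigma=0$ is allowed. We measure criticality by
\begin{equation}\label{chi}
\chi(x)=\|c(x)\|+\min_{\lambda\in\RR^m}
\Big(\|g(x)+J(x)^T\lambda\|^2+\|c(x)\|^2\|\lambda\|^2\Big)^{1/2}.
\end{equation}
If $g_T(x)$ is the projection of $g(x)$ on the nullspace of $J(x)$, then
\begin{equation}\label{chi-dom}
\|g_T(x)\|+\|c(x)\|\le\chi(x),
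\end{equation}
so that $\chi$ dominates the measure of \cite{GT25}. The term in $\|\lambda\|$
penalizes the huge multipliers that may occur when $J(x)$ is nearly singular.
The minimum in \eqref{chi} is the distance from $(g(x),0)$ to a subspace.
Replacing $g(x)$ by a vector $\bar g$ therefore changes it by at most
$\|\bar g-g(x)\|$.

The algorithm consists of \emph{trials}. Each uses a scalar $w$ (a guess for the
size of the problem's constants) and an integer $K$ (the length of the momentum
phase), from which we define
\begin{equation}\label{params}
h=\frac{K\epsilon}{w^2},\qquad R=2Kh,\qquad
M=\left\lceil\frac{1}{\sqrt w\,h^2}\right\rceil
=\left\lceil\frac{w^{7/2}}{(K\epsilon)^2}\right\rceil .
\end{equation}
At a nearly feasible point $x$, let $A$ be the pseudo-inverse of the matrix
obtained from $J(x)$ by setting to zero all singular values not exceeding $1/w$.
Define
\begin{equation}\label{Phi}
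N(u)=u-Ac(u),\quad \Phi=N\circ N\circ N,\quad F=f\circ\Phi,\quad
\varphi(z)=\frac{F(x+hz)-F(x)}{wh^2}.
\end{equation}
Thus $\Phi$ performs three Newton corrections with a frozen Jacobian. We estimate
$\nabla\varphi(z)$ by
\begin{equation}\label{G}
G(z)=\frac{1}{wh}\,\Phi'(x+hz)^T\,\bar g,
\end{equation}
where $\bar g$ is the mean of $1+\lfloor\sigma^2w^4/(K\epsilon^2)\rfloor$ new
samples at $\Phi(x+hz)$. We write $\bar G(z)$ for the same estimate computed with
$1+\lfloor\sigma^2w^4/\epsilon^2\rfloor$ new samples. Since $N'(u)=I-AJ(u)$,
either estimate costs three constraint evaluations.

Finally, for a finite set $S$, ${\rm pick}(S)$ is the whole of $S$ if $\sigma=0$,
and consists of one element drawn uniformly from $S$ if $\sigma>0$. Ties are
broken by a fixed rule. We first state the tangential step, and then the complete
method.

\algobox{Algorithm 2.1: Tangential step at $x$}{
\begin{description}
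\item[Step 0: Initialization.] Compute $A$. Set $z_0=y_0=v_0=0$ and $q_0=\bar G(0)$.
\item[Step 1: Momentum phase.] For $i=0,\ldots,K-1$, do the following. If $i>0$, set
\begin{equation}\label{q-upd}
q_i=q_{i-1}+\frac{G(y_i+Kv_i)-G(y_i-Kv_i)}{2K}.
\end{equation}
With $\beta_i=i/(i+16)$, set
\begin{equation}\label{v-upd}
v_{i+1}=\frac{\beta_iv_i-q_i}{\max[1,\|\beta_iv_i-q_i\|]},\qquad
z_{i+1}=z_i+v_{i+1},\qquad y_{i+1}=\frac{z_i+z_{i+1}}2
\end{equation}
and $d_i=(v_i+v_{i+1})/2$. If $\|\beta_iv_i-q_i\|>1$, set $\calC=\{0,y_{i+1}\}$
and go to Step~3 (\emph{early exit}).
\item[Step 2: Probing.] Set
$\calC=\{0\}\cup\{y_i\pm Kd_i : i\in{\rm pick}(\{0,\ldots,K-1\})\}$.
\item[Step 3: Selection.] Let $z^+$ minimize
\begin{equation}\label{simpson}
\widetilde\varphi(z)=\tfrac16\big(\bar G(0)+4\bar G(z/2)+\bar G(z)\big)^Tz
\end{equation}
over $\calC$, and let $\widehat z$ be the point $z_i$ with the smallest computed
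$\|q_i\|$. Return $x^+=\Phi(x+hz^+)$ and $\widehat x=\Phi(x+h\widehat z)$.
\end{description}}

\algobox{Algorithm 2.2: {\sf HBSWITCH}}{
\begin{description}
\item[Step 0: Schedule.] The inputs are $x_0$, $\epsilon\in(0,1]$ and
$\sigma\ge0$. For the stages $\ell=1,2,\ldots$, perform Steps~1 and~2 for each
pair in
\[
\calP_\ell=\big\{(w,K):\ w\in\{4^2,4^3,\ldots\},\ K\in\{2^4,2^5,\ldots\},\
2^{-\ell}w^4\le K\epsilon\le32\big\}.
\]
\item[Step 1: Trial.] Starting from $x_0$, perform the iterations
$k=0,\ldots,M-1$ as follows. If
\begin{equation}\label{switch}
\|c(x_k)\|\le h^2,
\end{equation}
apply Algorithm~2.1 at $x_k$, and set $x_{k+1}=x^+$ and
$\widehat x_k=\widehat x$. Otherwise set $\widehat x_k=x_k$ and take the normal
step
\begin{equation}\label{normal}
x_{k+1}=x_k-\frac1wJ(x_k)^Tc(x_k).
\end{equation}
\item[Step 2: Termination test.] For $k\in{\rm pick}(\{0,\ldots,M-1\})$, evaluate
\eqref{chi} at $\widehat x_k$, with the gradient replaced by the mean of
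$1+\lfloor2^\ell\sigma^2/\epsilon^2\rfloor$ new samples. If the result is at most
$\epsilon$, stop and return $x_\epsilon=\widehat x_k$.
\end{description}}

\begin{itemize}
\item The switching structure is that of \cite{GT25}, with a different threshold.
Accelerating a local unconstrained version of the problem is an idea found in
\cite{CB23,LUR26}. Composing $f$ with a Newton-like map is the ``constraint
dissolving'' device of \cite{XLT24}. Because $A$ is frozen, $F$ is as smooth as
$f$ and $c$, and its gradient involves first derivatives only.
\item The update \eqref{v-upd} is a heavy-ball step with vanishing damping, as in
\cite{SBC16}. Leaving the momentum phase once the iterates move enough follows
\cite{LL23}, and the use of third-order smoothness to justify long steps along a
line is due to \cite{CDHS17}.
\item In \eqref{q-upd}, the change in gradient over a short step is measured on a
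segment $2K$ times longer, which divides the errors by $K$. This combines the
recursive Hessian-vector estimator of \cite{ACD20} with extrapolated query points,
as used in \cite{CM20,He24}.
\item Formula \eqref{simpson} is Simpson's rule for $\varphi(z)$, so that $f$ is
never evaluated.
\item Step~0 is a restart schedule in the spirit of \cite{LSZ93}. Trials with
larger $K$ are cheaper, which is why searching over $K$ costs no logarithmic
factor.
\item If $\sigma=0$, the algorithm is deterministic.
\end{itemize}
Note that $\|v_i\|\le1$ and $\|d_i\|\le1$. All points $z$ used in Algorithm~2.1
therefore satisfy $\|z\|\le2K$, that is $\|hz\|\le R$.

\section{Complexity analysis}\label{sec:comp}

\subsection{Assumptions}

For constants $\mu,\varrho\in(0,1]$, let
$\fup=\max\{f(x):\|x-x_0\|\le2\|c(x_0)\|/\mu\}$ and
\[
\calL=\{x: f(x)\le\fup+1,\ \|c(x)\|\le\|c(x_0)\|+\varrho\},\qquad
\Omega=\bigcup_{x\in\calL}B(x,\varrho).
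\]
We assume that the following holds for some such $\mu$ and $\varrho$ and some
$p\in[1,3]$.
\begin{description}
\item[A0:] $f$ and $c$ are of class $C^1$ on $\RR^n$.
\item[A1:] $f\ge\flow$ on $\Omega$.
\item[A2:] $\|g\|\le\kappa_g$ and $\|J\|\le\kappa_J$ on $\Omega$.
\item[A3:] $\|J(x)^Tc(x)\|\ge\mu\|c(x)\|$ for all $x\in\Omega$.
\item[A4:] $g$ and $J$ are $L$-Lipschitz on each ball $B(x,\varrho)$ with
$x\in\calL$.
\item[A5:] Let $r=\lceil p\rceil$ and $\nu=p+1-r\in(0,1]$. On each of these
balls, $f$ and $c$ are $r$ times differentiable, their derivatives of orders
$2,\ldots,r$ are bounded by $L$, and those of order $r$ are $\nu$-H\"older with
constant $L$.
\item[A6:] Given the past, a sample $\widetilde g$ at any $x\in\RR^n$ has a law
depending only on $x$, with variance at most $\sigma^2$ and
$\|\EE\widetilde g-g(x)\|\le\delta$.
\end{description}
For $p=1$, A5 reduces to A4. The assumptions of \cite{GT25} thus imply A0--A6
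with $p=1$ and $\sigma=\delta=0$. They do so even if the global bound on the
gradient is dropped. Indeed, if $f\ge\flow$ and $g$ is $L$-Lipschitz on $\RR^n$,
then $\|g\|^2\le2L(f-\flow)$, and one may take
$\kappa_g=\sqrt{2L(\fup+1-\flow)}+L$. Assumption A3 is a familiar regularity
condition \cite{SEA19}. It allows redundant constraints, including the case
$m>n$.

We define
\[
\kappa=\max\big[\,2/\mu,\ 1/\varrho,\ \kappa_g,\ \kappa_J,\ L,\ \|c(x_0)\|,\
\fup-\flow\,\big]\ge2 .
\]
A constant is called \emph{polynomial} if it depends only on $\kappa$ and is at
most $C\kappa^C$. The phrase ``for $w$ large'' means ``for all $w$ exceeding a
suitable polynomial constant''.

We start with two consequences of A3. The first is the classical error bound. The
second is related to the Morse--Bott property of Polyak--{\L}ojasiewicz functions
\cite{RB24}.

\begin{lemma}\label{lem:geom}
Suppose that A0--A4 hold and that $x\in\calL$.
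\begin{enumerate}
\item[(a)] If $\|u-x\|+\kappa\|c(u)\|<\varrho$, there is a point $\bar u$ with
$c(\bar u)=0$ and $\|\bar u-u\|\le\kappa\|c(u)\|$.
\item[(b)] If $w>\kappa$ and $\kappa^2\|c(x)\|\le1/w$, then, with $J=J(x)$,
\[
\|A\|\le\kappa\quad\mbox{and}\quad\|(I-JA)J\|\le\kappa^2\|c(x)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar u$ minimize the coercive function $\|c(\cdot)\|+\|\cdot-u\|/\kappa$.
Comparison with $u$ gives $\|\bar u-u\|\le\kappa\|c(u)\|$, so that
$\bar u\in\Omega$. If $c(\bar u)\neq0$, then by A3 the gradient of $\|c(\cdot)\|$
at $\bar u$ has norm at least $\mu>1/\kappa$, which contradicts minimality.

(b) Part (a) with $u=x$ gives a feasible $\bar x\in B(x,\varrho)$ with
$\|J-J(\bar x)\|\le\kappa^2\|c(x)\|\le1/w$. Let $s>0$ be a singular value of
$J(\bar x)$, with unit right singular vector $v$. At $\bar x+tv$ with
$t\downarrow0$, we have $\|c\|=st+o(t)$ and $\|J^Tc\|=s^2t+o(t)$, so that A3 gives
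$s\ge\mu\ge2/\kappa$. By Weyl's inequality, each singular value of $J$ is then
either at most $\kappa^2\|c(x)\|\le1/w$, or larger than $1/\kappa>1/w$. The
matrix $A$ discards the former and inverts the latter.
\end{proof}

Until the end of Section~\ref{sec:tele}, we suppose that A0--A6 hold and study a
single trial for which
\begin{equation}\label{adm}
16\le K\le32\,\epsilon^{-(p-1)/(2p)}\qquad\mbox{and}\qquad\delta\le\epsilon/w^2 .
\end{equation}
For $w\ge2^{11}$, \eqref{params} and \eqref{adm} give
\begin{equation}\label{sizes}
R\le\frac{\epsilon^{1/p}}w,\qquad K^2R^{p-1}\le2^{10},\qquad KR\le\frac{32}w,
\qquad K\epsilon\le32,\qquad h^2\le\frac Rw .
\end{equation}

\subsection{Normal steps}

The normal steps that open a trial take only a small fraction of its iterations.

\begin{lemma}\label{lem:normal}
For $w$ large, the first iteration $k_0$ at which \eqref{switch} holds satisfies
$k_0\le64\kappa^3M/\sqrt w<M$. Moreover, $x_{k_0}\in\calL$ and
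$f(x_{k_0})\le\fup$.
\end{lemma}

\begin{proof}
Consider a normal step $s=-J^Tc/w$ from a point $x\in\calL$ where
$0<\|c\|\le\kappa$. For $w>\kappa^3$, we have $\|s\|<\varrho$ and
$\|c+Js\|^2\le\|c\|^2-(2w-\kappa^2)\|s\|^2$. Using A4, and then the bound
$w\|s\|\ge\mu\|c\|$ given by A3, we find that
\[
\|c(x+s)\|\le\|c\|-\frac{(2w-\kappa^2)\|s\|^2}{2\|c\|}+\frac\kappa2\|s\|^2
\le\|c\|-\frac{w\|s\|^2}{2\|c\|}
\le\|c\|-\frac\mu2\|s\|\le\Big(1-\frac{\mu^2}{2w}\Big)\|c\| .
\]
By induction, the initial normal steps decrease $\|c\|$ and have total length at
most $2\|c(x_0)\|/\mu$. The corresponding iterates thus satisfy $f\le\fup$ and lie
in $\calL$. For $k<k_0$, we have
$h^2<\|c(x_k)\|\le\kappa\exp(-2k/(\kappa^2w))$, whence
$k<\kappa^2w\log(\sqrt\kappa/h)\le\kappa^3w/h$. Therefore $k_0\le2\kappa^3w/h$,
and $k_0/M\le2\kappa^3w^{3/2}h=2\kappa^3K\epsilon/\sqrt w\le64\kappa^3/\sqrt w$.
\end{proof}

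\subsection{Tangential steps}

We first show that $F$ represents problem \eqref{problem} accurately near $x$.

\begin{lemma}\label{lem:model}
There is a polynomial constant $\kappa_F\ge1$ such that the following holds for
$w$ large. If $x\in\calL$, $\|c(x)\|\le h^2$ and $\|u-x\|\le R$, then
\begin{gather}
\Phi(u)\in\Omega,\qquad\|c(\Phi(u))\|\le h^2,\qquad\|\Phi'(u)\|\le2,\qquad
F(x)\le f(x)+\kappa_Fh^2,\label{mod1}\\
\chi(\Phi(u))\le\|\nabla F(u)\|+\kappa_FR^3.\label{mod2}
\end{gather}
Moreover, the Taylor polynomial $F_r$ of degree $r$ of $F$ at $x$ satisfies
\begin{equation}\label{mod3}
\|\nabla^2F_r(x)\|\le\kappa_F,\qquad\|\nabla^3F_r\|\le\kappa_F,\qquad
\|\nabla F(u)-\nabla F_r(u)\|\le\kappa_FR^p .
\end{equation}
\end{lemma}

\begin{proof}
We write $J=J(x)$, and $a\lesssim b$ if $a$ is at most a polynomial constant times
$b$. By \eqref{sizes}, Lemma~\ref{lem:geom}(b) applies for $w$ large. Recall that
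$JA$ and $AJ$ are orthogonal projectors and that $AJA=A$.

Let $s\ge R$ satisfy $3\kappa^2s<\varrho$, and let $\|v-x\|\le s$. Then
$\|c(v)\|\le2\kappa s$. Both $N(v)$ and the feasible point $\bar v$ given by
Lemma~\ref{lem:geom}(a) are within $\kappa\|c(v)\|$ of $v$, and hence within
$3\kappa^2s$ of $x$. The Jacobian differs from $J$ by at most $3\kappa^3s$ on this
ball, so that
\[
\|c(N(v))-(I-JA)c(v)\|\le3\kappa^4s\|c(v)\|,\qquad
\|c(v)-J(v-\bar v)\|\le3\kappa^4s\|c(v)\| .
\]
Since also $\|(I-JA)J(v-\bar v)\|\le\kappa^3s\|c(v)\|$, we obtain
\begin{equation}\label{contract}
\|c(N(v))\|\le7\kappa^4s\,\|c(v)\| .
\end{equation}
Set $u_0=u$ and $u_{j+1}=N(u_j)$. For $w$ large, we may apply the above to
$v=u_j$ with $s=(3\kappa^2)^jR$, for $j=0,1,2$. This shows that all $u_j$ lie in
$B(x,\varrho)$ and that
\begin{equation}\label{uj}
\|u_j-x\|\lesssim R,\qquad\|c(u_j)\|\lesssim R^{j+1},\qquad
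\|u_3-u_j\|\lesssim R^{j+1}\qquad(0\le j\le3).
\end{equation}
As $R^4=4(KR)^2h^2\le2^{12}h^2/w^2$, we have $\|c(u_3)\|\le h^2$ for $w$ large.
Next, $N'(u_j)=(I-AJ)+A(J-J(u_j))$ has norm at most $5/4$ for $w$ large, so that
$\|\Phi'(u)\|\le2$. If $u=x$, the factor in \eqref{contract} is at most one for
$w$ large, whence $\|u_3-x\|\le3\kappa h^2$ and $F(x)\le f(x)+3\kappa^2h^2$. This
proves \eqref{mod1}.

Now set $b_3=g(u_3)$ and, for $j=2,1,0$,
\[
\lambda_j=-A^Tb_{j+1},\qquad b_j=b_{j+1}+J(u_j)^T\lambda_j .
\]
The chain rule gives $b_0=\nabla F(u)$. Since $A^TJ^T\lambda_j=\lambda_j$, we have
$\lambda_{j-1}=A^T(J-J(u_j))^T\lambda_j$, and thus
$\|\lambda_j\|\lesssim R^{2-j}$. With $\lambda=\lambda_0+\lambda_1+\lambda_2$,
\eqref{uj} yields
\[
\|g(u_3)+J(u_3)^T\lambda-\nabla F(u)\|
=\Big\|\sum_{j=0}^2\big(J(u_3)-J(u_j)\big)^T\lambda_j\Big\|\lesssim R^3 .
\]
Because $(1+\|\lambda\|)\|c(u_3)\|\lesssim R^4$, \eqref{mod2} follows.

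Finally, the derivatives of $F$ of order at most $r\le3$ are sums of boundedly
many products of derivatives of $f$ and $N$ of order at most $r$, evaluated at the
$u_j$. The maps $u\mapsto u_j$ are 2-Lipschitz. By A2, A4, A5 and
$\|A\|\le\kappa$, each factor is bounded and $\nu$-H\"older in $u$, with polynomial
constants. The same is then true of the derivatives of $F$, and Taylor's theorem
gives \eqref{mod3}.
\end{proof}

In the rest of this subsection we fix $x\in\calL$ with $\|c(x)\|\le h^2$, and
consider one call to Algorithm~2.1. We regard $G$ as an inexact gradient of the
polynomial
\[
\psi(z)=\frac{F_r(x+hz)-F(x)}{wh^2},
\]
which has degree at most three and vanishes at the origin. Let
$\calT=\nabla^3\psi$ and $\eta=2^{12}\kappa_F/w$, and take $w$ so large that
$\eta\le1/64$. For $\|z\|\le2K$, \eqref{sizes} and \eqref{mod3} give
\begin{equation}\label{psi}
\|\nabla^2\psi(z)\|\le\eta,\qquad\|\calT\|\le\frac\eta K,\qquad
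\|\nabla\varphi(z)-\nabla\psi(z)\|\le\frac{\kappa_FR^p}{wh}
=\frac{2\kappa_FKR^{p-1}}{w}\le\frac\eta{2K}.
\end{equation}
Because $\|\Phi'\|\le2$ and $wh=K\epsilon/w$, the bias of the samples contributes at
most $2\delta/(wh)\le2/(wK)$ to \eqref{G}. A mean of $b$ samples contributes a
variance of at most $4\sigma^2w^2/(bK^2\epsilon^2)$. Hence $\EE\bar G=\EE G$ and
\begin{equation}\label{oracle}
\|\EE G(z)-\nabla\psi(z)\|\le\frac\eta K,\qquad
{\rm Var}\,G(z)\le\frac{\eta^2}K,\qquad
{\rm Var}\,\bar G(z)\le\frac{\eta^2}{K^2}.
\end{equation}

Define
\[
t_i=i+16\le2K,\qquad\gamma_i=1-\beta_i=16/t_i,\qquad H_i=\nabla^2\psi(y_i).
\]
Since $\nabla\psi$ is quadratic, its central differences are exact:
\[
\nabla\psi(z_i)-\nabla\psi(z_{i-1})=H_iv_i
=\frac{\nabla\psi(y_i+Kv_i)-\nabla\psi(y_i-Kv_i)}{2K}.
\]
We set $e_0=q_0-\nabla\psi(0)$ and, for $i\ge1$,
\begin{equation}\label{e-def}
e_i=q_i-q_{i-1}-H_iv_i,\qquad
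\pi_i=2q_{i-1}+H_iv_i+\gamma_iv_i=q_i+q_{i-1}+\gamma_iv_i-e_i,
\end{equation}
with $e_i=\pi_i=0$ if the index $i$ is not reached. Then
$q_i-\nabla\psi(z_i)=e_0+\cdots+e_i$. Let $\bar e_i$ be the expectation of $e_i$
given everything that precedes the samples drawn for $q_i$. The vector $\pi_i$ is
determined by this information.

\begin{lemma}\label{lem:event}
There is an event $\calG$ of probability at least $1-C\eta^2$ on which, for all
indices $j$ reached in Step~1 of Algorithm~2.1,
\begin{equation}\label{good}
\|q_j-\nabla\psi(z_j)\|\le\frac1{16K},\qquad
\sum_{i=1}^j\|e_i\|^2\le\frac1{K^2},\qquad
\sum_{i=1}^jt_i^3\pi_i^T(e_i-\bar e_i)\le K+\frac15\sum_{i=1}^jt_i^2\|\pi_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{oracle}, $\|\bar e_0\|\le\eta/K$ and $e_0$ has variance at most
$\eta^2/K^2$. For $i\ge1$, $\|\bar e_i\|\le\eta/K^2$ and $e_i$ has conditional
variance at most $\eta^2/K^3$. Thus $\sum_i\|\bar e_i\|\le2\eta/K\le1/(32K)$, while
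the martingale $\sum_{i\le j}(e_i-\bar e_i)$ has total variance at most
$2\eta^2/K^2$. By Doob's maximal inequality, the first bound fails with probability
at most $2048\eta^2$. By Markov's inequality, the second fails with probability at
most $2\eta^2$.

For the third we use the Dubins--Savage inequality \cite{DS65}. It states that, if
a real square-integrable martingale $X_j$ starts at zero and its increments have
conditional variances $V_i$, then, for $a,b>0$,
\[
\PP\Big[X_j\ge b+a\sum_{i\le j}V_i\ \mbox{ for some }j\Big]\le\frac1{1+ab}.
\]
Here $V_i\le t_i^6\|\pi_i\|^2\eta^2/K^3\le16K\eta^2t_i^2\|\pi_i\|^2$. The choice
$a=1/(80K\eta^2)$ and $b=K$ gives a failure probability of at most $80\eta^2$.
\end{proof}

The next lemma shows that an early exit produces a decrease.

\begin{lemma}\label{lem:energy}
On $\calG$, $\psi(y_{j+1})\le\frac38-\frac12\|v_{j+1}\|^2$ for every index $j$
reached. In particular, $\psi(y_{j+1})\le-\frac18$ if an early exit occurs at $j$.
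\end{lemma}

\begin{proof}
We have $q_i=\beta_iv_i-\rho_iv_{i+1}$ with $\rho_i\ge1$. If $\rho_i>1$, then
$\|v_{i+1}\|=1\ge\|v_i\|$ and so $v_{i+1}^Td_i\ge0$. With $\omega_i=1-\gamma_i/2$,
it follows in all cases that
\[
2q_i^Td_i\le(\beta_iv_i-v_{i+1})^T(v_i+v_{i+1})
=\omega_i\big(\|v_i\|^2-\|v_{i+1}\|^2\big)-2\gamma_i\|d_i\|^2 .
\]
The $\omega_i$ increase from $\frac12$ and are at most one. Summation by parts,
with $v_0=0$ and $\|v_i\|\le1$, gives
\[
2\sum_{i=0}^jq_i^Td_i\le\omega_j-\tfrac12-\omega_j\|v_{j+1}\|^2
\le\tfrac12-\|v_{j+1}\|^2 .
\]
On the other hand,
\begin{align*}
\psi(z_i)-\psi(z_{i-1})&=\tfrac12\big(\nabla\psi(z_{i-1})+\nabla\psi(z_i)\big)^Tv_i
-\tfrac1{12}\calT[v_i,v_i,v_i],\\
\psi(y_{j+1})-\psi(z_j)&\le\tfrac12\nabla\psi(z_j)^Tv_{j+1}+\eta/8 .
\end{align*}
Adding these relations for $i=1,\ldots,j$, and using \eqref{psi} and \eqref{good},
we conclude that
\[
\psi(y_{j+1})\le\sum_{i=0}^j\nabla\psi(z_i)^Td_i+\frac\eta4
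\le\frac14-\frac12\|v_{j+1}\|^2+\frac1{16}+\frac\eta4 .\qedhere
\]
\end{proof}

If there is no early exit, the decrease available at the $i$-th pair of probing
points is
\[
\Lambda_i=\max\big[\,0,\ -\psi(y_i+Kd_i),\ -\psi(y_i-Kd_i)\,\big]
\qquad(0\le i<K).
\]
The following lemma is the key to the analysis. It involves only the \emph{average}
of the $\Lambda_i$, which is why a single random probe suffices in the presence of
noise.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ with the following property. If $\calG$ occurs,
there is no early exit and $\sum_{i<K}\Lambda_i\le K$, then
$\|\nabla\varphi(\widehat z)\|\le C_0/K$.
\end{lemma}

\begin{proof}
In the absence of an early exit, $v_{i+1}=\beta_iv_i-q_i$ for all $i<K$. We study
\[
E_i=\|q_i\|^2+\gamma_iq_i^Tv_i+v_{i+1}^TH_iv_i
\quad\mbox{and}\quad
\Theta_i=v_{i+1}^T(H_{i+1}-H_i)v_i=\calT[d_i,v_i,v_{i+1}],
\]
where the last equality holds because $y_{i+1}-y_i=d_i$.

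\emph{A recurrence for $E_i$.} For $i\ge1$, \eqref{e-def} gives
\[
\pi_i+e_i=q_i+q_{i-1}+\gamma_iv_i=\beta_{i-1}v_{i-1}-v_{i+1}.
\]
Take the inner product with $e_i=(q_i-q_{i-1})-H_iv_i$, using the middle expression
for $q_i-q_{i-1}$ and the last one for $H_iv_i$. This yields
\[
e_i^T(\pi_i+e_i)=E_i-\|q_{i-1}\|^2-\gamma_iq_{i-1}^Tv_i-\beta_{i-1}v_{i-1}^TH_iv_i .
\]
Substituting $v_i=\beta_{i-1}v_{i-1}-q_{i-1}$ shows that
\[
\|q_{i-1}\|^2+\gamma_{i-1}q_{i-1}^Tv_i
=\beta_{i-1}\big(\|q_{i-1}\|^2+\gamma_{i-1}q_{i-1}^Tv_{i-1}\big),
\]
and therefore
\begin{equation}\label{rec}
E_i=\beta_{i-1}(E_{i-1}+\Theta_{i-1})+\xi_i,\qquad
\xi_i=(\gamma_i-\gamma_{i-1})q_{i-1}^Tv_i+\pi_i^Te_i+\|e_i\|^2 .
\end{equation}

\emph{Information from the probing points.} Lemma~\ref{lem:energy} and $y_0=0$ give
$\psi(y_i)\le1$. Expanding $\psi(y_i\pm Kd_i)\ge-\Lambda_i$ around $y_i$, we find
that
\[
\pm K\nabla\psi(y_i)^Td_i+\frac{K^2}2D_i\pm\frac{K^3}6\calT[d_i,d_i,d_i]\ge0,
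\quad\mbox{where}\quad D_i=d_i^TH_id_i+\frac{2(1+\Lambda_i)}{K^2}.
\]
The sum of these two inequalities, and the one with the minus signs, give
respectively
\begin{equation}\label{probe}
D_i\ge0\qquad\mbox{and}\qquad
\calT[d_i,d_i,d_i]\le\frac3KD_i+\frac6{K^2}\|\nabla\psi(y_i)\| .
\end{equation}
Let $Q_i=t_i\|q_i\|$ and $Q_{-1}=0$. For $i\ge1$,
$\nabla\psi(y_i)=\frac12(\nabla\psi(z_{i-1})+\nabla\psi(z_i))-\frac18\calT[v_i,v_i,\cdot]$.
Together with $y_0=z_0$, \eqref{psi}, \eqref{e-def} and \eqref{good}, this implies
\begin{equation}\label{Qb}
t_i\|\nabla\psi(y_i)\|\le Q_i+Q_{i-1}+2\quad(i\ge0),\qquad
t_i\|\pi_i\|\le Q_i+2Q_{i-1}+18\quad(i\ge1).
\end{equation}
The vector $a_i=v_{i+1}-v_i=-q_i-\gamma_iv_i$ satisfies
$\|a_i\|^2\le2\|q_i\|^2+2\gamma_i^2$, and
\[
v_{i+1}^TH_iv_i=d_i^TH_id_i-\tfrac14a_i^TH_ia_i,\qquad
\Theta_i=\calT[d_i,d_i,d_i]-\tfrac14\calT[d_i,a_i,a_i].
\]
Using $|\gamma_iq_i^Tv_i|\le\frac14\|q_i\|^2+\gamma_i^2$, $t_i\le2K$, \eqref{psi},
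\eqref{probe} and \eqref{Qb}, we deduce that
\begin{align}
t_i^2E_i&\ge\tfrac12Q_i^2+t_i^2D_i-C(1+\Lambda_i),\label{Elow}\\
t_i^3\Theta_i&\le6t_i^2D_i+\eta Q_i^2+C(1+Q_i+Q_{i-1}).\label{Tup}
\end{align}

\emph{Summation.} Since $\sum_i\Lambda_i\le K$, there is an index
$j\in[K/2,K-1]$ with $\Lambda_j\le2$. Let
$U_i=t_{i+1}^3\beta_i=(t_i+1)^3(t_i-16)/t_i$, so that $U_i\ge0$ and
$13t_i^2\le t_i^3-U_i\le16t_i^2$. Multiplying \eqref{rec} by $t_i^3$ and summing
gives
\begin{equation}\label{summed}
t_j^3E_j+\sum_{i=0}^{j-1}\Big[(t_i^3-U_i)E_i-U_i\Theta_i\Big]
=t_0^3E_0+\sum_{i=1}^jt_i^3\xi_i .
\end{equation}
By \eqref{Elow}, \eqref{Tup} and $D_i\ge0$, the $i$-th bracket is at least
$6Q_i^2-C(1+\Lambda_i+Q_i+Q_{i-1})$. As $t_j\ge16$ and $\Lambda_j\le2$, we also have
$t_j^3E_j\ge6Q_j^2-CK$. Writing $S_1=\sum_{i=0}^jQ_i$ and $S_2=\sum_{i=0}^jQ_i^2$,
the left-hand side of \eqref{summed} is thus at least $6S_2-C(S_1+K)$.

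On the right-hand side, $E_0=\|v_1\|^2\le1$. The other terms are bounded using
\eqref{good}, \eqref{Qb} and $\|\bar e_i\|\le\eta/K^2$:
\begin{gather*}
\sum_{i=1}^jt_i^3|\gamma_i-\gamma_{i-1}|\,\|q_{i-1}\|\le CS_1,\qquad
\sum_{i=1}^jt_i^3\|e_i\|^2\le8K,\qquad
\sum_{i=1}^jt_i^3\pi_i^T\bar e_i\le C(S_1+K),\\
\sum_{i=1}^jt_i^3\pi_i^T(e_i-\bar e_i)
\le K+\frac35\sum_{i=1}^j\big(Q_i^2+4Q_{i-1}^2+18^2\big)\le3S_2+CK .
\end{gather*}
Hence $3S_2\le C(S_1+K)\le C(\sqrt{KS_2}+K)$, and so $S_2\le CK$. Since
$\sum_{i\le j}t_i^2\ge K^3/24$, we obtain $\min_i\|q_i\|\le C/K$. The conclusion
follows from \eqref{psi} and \eqref{good}.
\end{proof}

We can now quantify the effect of a tangential step on the objective.

\begin{lemma}\label{lem:tangent}
For $w$ large, the points returned by Algorithm~2.1 satisfy
\begin{align}
\EE\big[f(x^+)-f(x)\big]&\le
wh^2\Big(C\eta-\tfrac18\,\PP\big[\chi(\widehat x)>\epsilon/2\big]\Big),\label{dec}\\
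\EE\max\big[0,f(x^+)-f(x)\big]&\le C\eta\,wh^2.\label{inc}
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda=\max[0,-\psi(y_{j+1})]$ if an early exit occurs at $j$, and
$\Lambda=\frac1K\sum_{i<K}\Lambda_i$ otherwise. Suppose that $\calG$ occurs and
$\Lambda<\frac18$. There is then no early exit, by Lemma~\ref{lem:energy}, and
Lemma~\ref{lem:key}, \eqref{mod2} and \eqref{sizes} give
\[
\chi(\widehat x)\le\frac{C_0wh}K+\kappa_FR^3
\le\frac{C_0\epsilon}w+\frac{\kappa_F\epsilon}{w^3}\le\frac\epsilon2
\]
for $w$ large. By Lemma~\ref{lem:event} and Markov's inequality,
\begin{equation}\label{pbad}
\PP\big[\chi(\widehat x)>\epsilon/2\big]\le C\eta^2+8\,\EE\Lambda .
\end{equation}
Simpson's rule is exact for $\psi$, so \eqref{oracle} gives
$\EE|\widetilde\varphi(z)-\psi(z)|\le4\eta$ whenever $\|z\|\le2K$. Let
$\zeta=\max_{z\in\calC}|\widetilde\varphi(z)-\psi(z)|$. If $\sigma>0$, $\calC$ has
at most two nonzero elements, and if $\sigma=0$ nothing is random. In both cases
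$\EE\zeta\le8\eta$. Now $|\varphi-\psi|\le\eta$ on $\calC$ by \eqref{psi}, and
$F(x)-f(x)\le\eta wh^2$ by \eqref{mod1}. Therefore
\[
\frac{f(x^+)-f(x)}{wh^2}\le\psi(z^+)+2\eta\le\min_{z\in\calC}\psi(z)+2\zeta+2\eta .
\]
The minimum is nonpositive because $0\in\calC$, which proves \eqref{inc}. By the
definition of $\calC$, its expectation is at most $-\EE\Lambda$. With \eqref{pbad},
this proves \eqref{dec}.
\end{proof}

\subsection{Telescoping sum}\label{sec:tele}

Accumulating these decreases shows that most of the points $\widehat x_k$ are nearly
critical.

\begin{lemma}\label{lem:trial}
There is a polynomial constant $w_*\in\{4^2,4^3,\ldots\}$ such that, in any trial
with $w=w_*$ satisfying \eqref{adm}, the expected number of indices $k<M$ with
$\chi(\widehat x_k)>\epsilon/2$ is at most $M/16$.
\end{lemma}

\begin{proof}
Take $w$ large. The index $k_0$ of Lemma~\ref{lem:normal} is deterministic. Let
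$\tau$ be the first index $k\in[k_0,M]$ with $f(x_k)>\fup+1$, or $\tau=M$ if there
is none. By \eqref{mod1}, $h^2\le\varrho$ and induction, $x_k\in\calL$ and
\eqref{switch} holds for $k_0\le k<\tau$, while $x_\tau\in\Omega$.
Lemma~\ref{lem:tangent} thus applies, conditionally on the past, to each of these
iterations. Note also that $\sqrt w\le Mwh^2\le2\sqrt w$.

If $\tau<M$, the increases of $f$ between $k_0$ and $\tau$ add up to more than one.
Markov's inequality and \eqref{inc} then give $\PP[\tau<M]\le C\eta\sqrt w$. Next,
let $Z$ be the number of $k\in[k_0,\tau)$ with $\chi(\widehat x_k)>\epsilon/2$.
Summing \eqref{dec} up to the stopping time $\tau$ gives
\[
-\kappa\le\EE\big[f(x_\tau)-f(x_{k_0})\big]\le wh^2\big(C\eta M-\tfrac18\EE Z\big).
\]
The expected fraction of indices with $\chi(\widehat x_k)>\epsilon/2$ is therefore
at most
\[
\frac{k_0}M+\frac{\EE Z}M+\PP[\tau<M]
\le\frac{64\kappa^3}{\sqrt w}+\frac{8\kappa}{\sqrt w}+C\eta+C\eta\sqrt w
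\le\frac{C(\kappa^3+\kappa_F)}{\sqrt w},
\]
which is at most $1/16$ for $w$ large.
\end{proof}

\subsection{Combined complexity}

It remains to account for the trials whose parameters are unsuitable. Nothing is
needed about them except their cost.

\begin{theorem}\label{th:main}
Suppose that A0--A6 hold for some $p\in[1,3]$. There is a polynomial constant
$\kappa_*$, independent of $n$, $m$, $p$, $\sigma$, $\delta$ and $\epsilon$, with
the following property. If $\epsilon\in(0,1]$ and $\epsilon\ge\kappa_*\delta$, then
\al{HBSWITCH} terminates almost surely, and
\[
\EE\big[\|g_T(x_\epsilon)\|+\|c(x_\epsilon)\|\big]\le\EE\,\chi(x_\epsilon)\le3\epsilon .
\]
In expectation, and counting all trials, it uses at most
\begin{align*}
&\kappa_*\,\epsilon^{-\frac{3p+1}{2p}}&&\mbox{constraint evaluations,}\\
&\kappa_*\Big(\epsilon^{-\frac{3p+1}{2p}}+\sigma^2\epsilon^{-\frac{3p+1}{p}}\Big)
&&\mbox{gradient samples,}\\
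&\kappa_*\,\epsilon^{-\frac{p+1}{p}}&&\mbox{factorizations of the Jacobian,}
\end{align*}
and no value of $f$. If $\sigma=0$, these bounds are deterministic and
$\chi(x_\epsilon)\le\epsilon+\delta$.
\end{theorem}

\begin{proof}
\emph{Cost of a stage.} The set $\calP_\ell$ is empty for $\ell<11$. Otherwise it
involves at most $\ell/8$ values of $w$ and at most $\ell$ values of $K$, so that
$|\calP_\ell|\le\ell^2/8\le2^\ell$. Each of its pairs satisfies
$M\le2w^{7/2}/(K\epsilon)^2$. Summing first over the powers of two $K$ with
$K\epsilon\ge2^{-\ell}w^4$, and then using $\sum_ww^{-1/2}\le\frac12$, we obtain
\[
\sum_{\calP_\ell}MK\le\frac{2\cdot2^\ell}\epsilon\qquad\mbox{and}\qquad
\sum_{\calP_\ell}Mw^4\le2\cdot4^\ell .
\]
One iteration uses at most $CK$ constraint evaluations,
$C(K+\sigma^2w^4/\epsilon^2)$ samples and one factorization. One termination test
uses one constraint evaluation, one factorization and at most
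$1+2^\ell\sigma^2/\epsilon^2$ samples. Each trial has $M$ tests if $\sigma=0$, and
one otherwise. The three costs of stage $\ell$ are thus at most
\begin{equation}\label{stage}
C\,\frac{2^\ell}\epsilon,\qquad
C\Big(\frac{2^\ell}\epsilon+\frac{4^\ell\sigma^2}{\epsilon^2}\Big)
\qquad\mbox{and}\qquad C\,4^\ell .
\end{equation}

\emph{Number of stages.} Let $K_*$ be the power of two such that
$16<K_*\epsilon^{(p-1)/(2p)}\le32$. The pair $(w_*,K_*)$ belongs to $\calP_\ell$
from some first stage $\ell_*$ onwards, and
\begin{equation}\label{lstar}
2^{\ell_*}\le\frac{2w_*^4}{K_*\epsilon}\le w_*^4\,\epsilon^{-\frac{p+1}{2p}} .
\end{equation}
If $\kappa_*\ge w_*^2$, this pair satisfies \eqref{adm}, and $\delta\le\epsilon/4$.
Consider its trial at a stage $\ell\ge\ell_*$. If $\sigma=0$,
Lemma~\ref{lem:trial} shows that $\chi(\widehat x_k)\le\epsilon/2$ for some $k$, and
the algorithm stops. If $\sigma>0$, the point tested has this property with
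probability at least $15/16$. The sample mean used in the test has variance at most
$2^{-\ell}\epsilon^2$, so it is within $\epsilon/4$ of its expectation with
probability at least $15/16$. When both events occur, the test is passed.

Stage $\ell_*+j$ is therefore reached with probability at most $8^{-j}$. Summing
\eqref{stage} over all stages, the expected costs are at most $C$ times the values
\eqref{stage} at $\ell=\ell_*$. The three bounds then follow from \eqref{lstar}.

\emph{Quality of the output.} We have $\chi(x_\epsilon)\le\epsilon+\delta+Y$, where
$Y$ is the largest deviation of a sample mean from its expectation over all
termination tests performed. If $\sigma=0$, then $Y=0$. Otherwise
$\EE Y^2\le\sum_\ell(\ell^2/8)\,2^{-\ell}\epsilon^2\le\epsilon^2$.
\end{proof}

For $\sigma=0$, the accuracy need not be fixed in advance, and we obtain a global
rate.

\begin{corollary}\label{cor:rate}
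Suppose that A0--A6 hold with $\sigma=0$. Run \al{HBSWITCH} successively with
$\epsilon=1,\frac12,\frac14,\ldots$, and let $x^{[k]}$ be the last point returned
within a total of $k$ constraint evaluations and gradient samples (or $x_0$ if there
is none). There is a polynomial constant $\kappa_{\rm HB}$ such that, for all
$k\ge1$,
\[
\frac1k\sum_{j=1}^k\Big(\|g_T(x^{[j]})\|+\|c(x^{[j]})\|\Big)
\le\kappa_{\rm HB}\Big(k^{-\frac{2p}{3p+1}}+\delta\Big).
\]
The same bound holds for $\chi(x^{[k]})$.
\end{corollary}

\begin{proof}
Let $a=2p/(3p+1)\in[\frac12,\frac35]$ and
$\epsilon_k=\max[(4\kappa_*/k)^a,\kappa_*\delta]$. By Theorem~\ref{th:main}, the
runs with $\epsilon\ge\epsilon_k$ together cost at most
$4\kappa_*\epsilon_k^{-1/a}\le k$. Any run that terminates returns a point with
$\chi\le\epsilon+\delta$. Hence $\chi(x^{[k]})\le2\epsilon_k+\delta$ if
$\epsilon_k\le1$. If $\epsilon_k>1$, then $\chi(x^{[k]})\le2\kappa+\delta$, because
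$\chi(x_0)\le2\kappa$. In both cases $\chi(x^{[k]})\le2\kappa\epsilon_k+\delta$. We
conclude using \eqref{chi-dom} and $\sum_{j\le k}j^{-a}\le\frac52k^{1-a}$.
\end{proof}

With $p=1$ and $\delta=0$ this is the order obtained in \cite[Theorem~3.10]{GT25},
under weaker assumptions. For every $p>1$ the order is strictly better, although $k$
counts every single evaluation.

\section{Sharpness of the bounds}\label{sec:sharp}

An unconstrained problem becomes an instance of \eqref{problem} when we add a
variable constrained to be zero, and $\chi$ is then at least the norm of the
gradient. If the smoothness constants are global, the remark following A6 bounds
$\kappa$ in terms of these constants and of the initial optimality gap.
Dimension-free lower bounds for unconstrained problems therefore apply to our class.

\begin{enumerate}
\item \emph{Exact gradients.} Fix $p\in\{1,2,3\}$, the initial gap, and the
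Lipschitz constants of the derivatives of orders $1,\ldots,p$. For small $\epsilon$,
any deterministic method using function values and gradients needs, in the worst
case, a multiple of $\epsilon^{-(3p+1)/(2p)}$ evaluations to find a gradient of norm
at most $\epsilon$. This is proved in \cite{CDHS20} for $p=1$ and in
\cite[Theorem~5.2]{Z26} for $p=2,3$. The exponents $1/2$, $4/7$ and $3/5$ are thus
optimal, even among deterministic methods that evaluate $f$.

\item \emph{Noisy gradients.} The construction of \cite{ACD23}, with the derivative
bounds proved for the same function in \cite{CDHS20}, gives the following. For any
randomized algorithm, any integer $S\ge3$ and any $\theta\in(0,1]$, there are a
function $f_S$ and an unbiased gradient estimator of variance at most $C/\theta$
such that $f_S(0)-\inf f_S\le CS$, the derivatives of $f_S$ of orders $2$ to $4$
are bounded by $C$ and, with probability at least $\frac12$,
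$\|\nabla f_S\|\ge\frac12$ at the first $(S-2)/(2\theta)$ points queried.

For $p\in[1,3]$, take $s=\epsilon^{1/p}$, $S=2+\lceil1/(\epsilon s)\rceil$ and
$f(x)=48\,\epsilon s\,f_S(x/s)$. Then A0--A5 hold with an absolute $\kappa$. If
$\sigma/\epsilon$ exceeds a suitable constant, A6 holds with
$\theta=C\epsilon^2/\sigma^2\le1$. An output with $\EE\chi\le3\epsilon$ has
$\chi<24\epsilon$ with probability at least $7/8$. Producing it therefore takes, in
expectation, a multiple of $S/\theta$ samples, that is a multiple of
$\sigma^2\epsilon^{-(3p+1)/p}$.

\item \emph{Bias.} The zero vector is a sample with bias at most $\delta$ for both
$\delta\sin t$ and $\delta\cos t$. At any $t$, the absolute values of their
derivatives add up to at least $\delta$. No method can thus guarantee an accuracy
better than $\delta/2$.

\item \emph{The tangential step had to be changed.} The tangential stepsizes of
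\al{ADSWITCH} are at most $1/\sqrt\varsigma$, where $\varsigma\in(0,1]$ is one of
its parameters. Given $k$, let $\theta^2=\sqrt\varsigma/(k+1)$, and apply that
method from the origin to $f(t,u)=-\sin(\theta t)$ with $c(t,u)=u$. All derivatives
are bounded by one. Every iteration is tangential and changes $\theta t$ by at most
$1/(k+1)$. Hence $\|g_T\|\ge\theta\cos1\ge\varsigma^{1/4}/(2\sqrt{k+1})$ at the
iterations $0,\ldots,k$.
\end{enumerate}

\section{Conclusions and perspectives}\label{sec:concl}

We have shown that an objective-function-free switching method attains, for
nonlinear equality constraints, the optimal first-order complexity orders of
unconstrained optimization. It does so without knowing how smooth the problem is,
and it tolerates noise, bias, rank-deficient Jacobians and unbounded gradients. The
main tools are the recurrence \eqref{rec} and the probing inequalities
\eqref{probe}, which let a heavy-ball method exploit third-order smoothness in the
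presence of noise.

The result has limitations. The variance bound must be known. The average in
Corollary~\ref{cor:rate} is over the points returned, whereas that of \cite{GT25} is
over all iterates. The constants are polynomial but large, and the restarts from
$x_0$ are designed for the analysis; we report no numerical experiments. Natural next
steps are a version without restarts, adaptation to an unknown variance, and the
treatment of inequality constraints.

\end{document}
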